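# Fastest Dense Cores for Star-Mesh Hybrid Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The optimal consensus weights are known for star-mesh hybrid networks whose core is a complete multipartite graph with $n$ parts of size $k$. We determine how much is gained by choosing the core as well. Suppose that a core has $N$ nodes and lacks $\Delta$ links per node on average, where $\Delta\to\infty$ and $\Delta/N$ stays bounded away from one. The least Second Largest Eigenvalue Modulus (*SLEM*) over all such cores and all real symmetric weights is $(1+o(1))\sqrt{\Delta/(N(N-\Delta))}$. The main step is a construction, for every fixed density, of graphs that asymptotically attain the trace bound on the nontrivial eigenvalues. For stars of fixed size and $k\to\infty$, rewiring the multipartite core divides the excess of the *SLEM* over that of the complete-cored network by a factor of order $\sqrt k$, and by no more. As a network on its own, the multipartite core is the fastest for its number of links when $k=2,3$. For each $k\ge4$ and large $n$ it is not.

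## I. INTRODUCTION

In distributed averaging, each sensor repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. For a given network, the Fastest Distributed Consensus (FDC) problem asks for the symmetric weights with the smallest *SLEM* [1].

Jafarizadeh and Jamalipour [2] solved this problem for the Star-Mesh Hybrid network with K-partite core (SMHK). It consists of $nk$ identical stars whose centers form a complete multipartite graph with $n$ parts of size $k$. They found that the optimal *SLEM* does not depend on $k\ge2$. Thus the number of core links grows like $k^2$, yet the network comes no closer to the complete-cored star of [3]. This raises the question of what the best core with the same number of links can achieve.

Earlier work on the choice of topology mostly concerns sparse networks, where Ramanujan graphs are the benchmark [4], [5], [6]. The SMHK core is dense. A regular graph with $N$ nodes and density $q$ has a nontrivial eigenvalue of modulus at least $(1-o(1))\sqrt{q(1-q)N}$, by the classical trace bound [7]. Random graphs miss this bound by a factor of two [8]. Latin square graphs, after their spectrum is centered, miss it by the factor $1/(2\sqrt{q(1-q)})$. The bound is met by graphs that come from symmetric designs [9], [10], but the classical families have limiting densities $1/r$ and $1-1/r$ with $r$ a prime power. We know of no earlier construction that meets it at every density.

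Here we give such a construction. From it we obtain the asymptotically optimal *SLEM* of dense cores, and of hybrid networks with fixed stars built on them. We also find the part sizes for which the multipartite core cannot be improved.

Several ingredients of the construction are borrowed. Assembling low-rank blocks with orthogonal ranges goes back to Wallis [9] and McFarland [10]. Packing by cyclotomic classes is Wilson's method [11]. Spreading the harmonics of a bounded auxiliary function with quadratic phases, and rounding afterwards, is a strategy from the theory of flat polynomials; see Kahane [12]. We claim no novelty for the bounded martingale that supplies the auxiliary function. Our contribution is a matrix in which each harmonic has rank proportional to its energy, so that all harmonics have nearly the same singular value. The test vectors on the stars are the trigonometric ones underlying [2], [3].

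Section II fixes notation and states the tools used. Section III gives the results, and Section IV proves them. Section V evaluates the bounds in examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Distributed Consensus

A *weight matrix* of a graph on $N$ nodes is a real symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and $W_{uv}=0$ whenever $u\ne v$ are not linked. Its entries may be negative. Write $J=\mathbf 1\mathbf 1^T$ and $P=I-J/N$. The *SLEM* of $W$ is $\|W-J/N\|$, where $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector.

For symmetric $Z$, we write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts, and $|Z|=Z_++Z_-$.

### B. Cores and Hybrid Networks

A *core* is any graph on $N\ge2$ nodes. Its *deficiency* $\Delta$ is the average degree of its complement, so it has $N(N-1-\Delta)/2$ links. The multipartite core has $N=nk$ and $\Delta=k-1$. As in [2], we assume $n,k\ge2$. Zero weights are allowed, so adding links never makes the optimal *SLEM* worse.

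For $m,L\ge1$, the *hybrid network* on a core is obtained by attaching $L$ paths of $m$ nodes to every core node. Define

$$\psi(\cos\theta)=\cos\theta-L\sin\theta\tan(m\theta),\qquad 0<\theta<\frac{\pi}{2m}. \tag{1}$$

The right side decreases from $1$ to $-\infty$ and has nonzero derivative. Hence $\psi$ has a smooth increasing inverse $\Phi$. Put

$$s_0=\cos\theta_0=\Phi(0),\qquad \gamma=\Phi'(0)>0 .$$

The number $s_0$ is the optimal *SLEM* of the hybrid network with a complete core [3].

### C. Character Sums and Random Matrices

*Weil's bound* [13, Theorem 5.41]. Let $\chi$ be a multiplicative character of $\mathbb F_p$ of order $\nu>1$. Suppose that $f\in\mathbb F_p[t]$ has at most $R$ distinct roots in its splitting field and is not a constant times a $\nu$-th power. Then $|\sum_t\chi(f(t))|\le(R-1)\sqrt p$.

*Latała's inequality* [14]. There is an absolute constant $C_0$ such that every matrix $U$ with independent mean-zero entries satisfies

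$$\mathbb E\|U\|\le C_0\Big[\max_u\Big(\sum_v\mathbb EU_{uv}^2\Big)^{1/2}+\max_v\Big(\sum_u\mathbb EU_{uv}^2\Big)^{1/2}+\Big(\sum_{u,v}\mathbb EU_{uv}^4\Big)^{1/4}\Big].$$

We also use the fact that consecutive primes congruent to $1$ modulo a fixed integer have ratio tending to one. This follows from the prime number theorem for arithmetic progressions.

## III. MAIN RESULTS

**Theorem 1.** *Fix $q\in(0,1)$. For every $N$ there is a simple graph on $N$ nodes whose adjacency matrix $A$ satisfies, as $N\to\infty$,*

$$\|A-qJ\|\le(1+o(1))\sqrt{q(1-q)N},\qquad \|(A-qJ)\mathbf 1\|=o(N).$$

These graphs have density $q+o(1)$. Every graph of that density has $\|A-qJ\|_F^2=(q(1-q)+o(1))N^2$, so the constant is best possible. Moreover $\operatorname{tr}|A|\ge\|A-qJ\|_F^2/\|A-qJ\|-N$. Hence the Koolen–Moulton upper bound [15] on graph energy, which equals $(\sqrt{q(1-q)}+o(1))N^{3/2}$ here, is asymptotically attained at every fixed density.

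For the consensus problem, put

$$\sigma_*(N,\Delta)=\sqrt{\frac{\Delta}{(N-1)(N-\Delta)}} .$$

**Theorem 2.** *Let $N,\Delta\to\infty$, with $N\Delta/2$ an integer and $\Delta/N$ bounded away from one.*

*(a) The least SLEM over all cores with $N$ nodes and deficiency $\Delta$, and all their weight matrices, is $(1+o(1))\sigma_*(N,\Delta)$. Nonnegative matrices achieve this asymptotic value.*

*(b) Fix $m$ and $L$. The least SLEM over all hybrid networks on such cores, and all their weight matrices, is*

$$s_0+(\gamma+o(1))\,\sigma_*(N,\Delta).$$

In (b) the weights may differ from star to star and from branch to branch.

**Corollary 1.** *Fix $m$ and $L$. The optimal SLEM of the SMHK network is $s_0+\Theta(1/n)$.*

*(a) As $k\to\infty$, with $n\ge2$ arbitrary, the best core with the same numbers of nodes and links gives the SLEM*

$$s_0+\frac{\gamma+o(1)}{\sqrt{kn(n-1)}} .$$

*(b) Let $n,k\to\infty$ with $k=O(n)$. The largest deficiency of an $N$-node core whose hybrid network is at least as fast as the SMHK network is*

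$$(1+o(1))\frac{Nk}{4n+k}.$$

For example, when $k=4n$ the multipartite core is almost complete. Asymptotically half as many links give the same speed, and no smaller fraction does.

**Theorem 3.** *The optimal SLEM of the multipartite core, without stars, is $1/(2n-1)$.*

*(a) For $k=2,3$ and every $n\ge2$, no core with $nk$ nodes and at most as many links has a smaller SLEM.*

*(b) For each $k\ge4$ and all sufficiently large $n$, some core with $nk$ nodes and at most as many links has a smaller SLEM. Its hybrid network is strictly faster than the SMHK network for all $m$ and $L$.*

## IV. PROOF OF THE MAIN RESULTS

### A. Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and write $e(t)=\exp(2\pi\mathrm i t)$. We build a symmetric matrix with entries in $[0,1]$, mostly near $0$ or $1$, that has the required norm. We then round it.

*Step 1: an almost Boolean function.* On the torus $(\mathbb R/\mathbb Z)^D$ define

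$$F_0=q,\qquad F_i=F_{i-1}+F_{i-1}(1-F_{i-1})\cos(2\pi\varphi_i).$$

Each $F_i$ has mean $q$. It lies between $F_{i-1}^2$ and $1-(1-F_{i-1})^2$, and hence in $[0,1]$. The numbers $v_i=\int F_i(1-F_i)$ satisfy

$$v_i=v_{i-1}-\tfrac12\int F_{i-1}^2(1-F_{i-1})^2\le v_{i-1}-\tfrac12v_{i-1}^2,$$

so they tend to zero. Fix $D\ge2$ with $v_D\le\varepsilon$ and put $F=F_D$. This is an even trigonometric polynomial:

$$F(\varphi)=q+\sum_{j=1}^Rc_j\big(e(\kappa_j\cdot\varphi)+e(-\kappa_j\cdot\varphi)\big),\qquad 2\sum_jc_j^2=q(1-q)-v_D. \tag{2}$$

Here $R\ge2$, the $c_j$ are real and nonzero, and the vectors $\pm\kappa_j\in\mathbb Z^D\setminus\{0\}$ are distinct. By the recursion, the last nonzero coordinate of each $\kappa_j$ is $\pm1$. Hence the $\kappa_j$ are pairwise linearly independent, and $\kappa_j\cdot\mathbb Z^D=\mathbb Z$.

*Step 2: moduli.* By pairwise independence, there are $a_j\in\mathbb Z^D$ with

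$$\kappa_j\cdot a_j=0,\qquad \kappa_i\cdot a_j\ne0\quad(i\ne j).$$

For $T$ large enough we can choose integers $h_j\ge2$, congruent to $1$ modulo $\prod_{i\ne j}|\kappa_i\cdot a_j|$, such that

$$T\le c_j^2h_j\le(1+\varepsilon)T. \tag{3}$$

Then $\kappa_i\cdot a_j$ is invertible modulo $h_j$ for $i\neq j$. Put $H=\prod_jh_j$ and $\nu=\sum_jH/h_j$. All these quantities now stay fixed, while $p$ runs through large primes congruent to $1$ modulo $2\nu$.

*Step 3: labels.* Let $\mathcal C$ be the subgroup of index $\nu$ in $\mathbb F_p^*$. It contains $-1$. We claim that, for any cosets $\mathcal C_1,\dots,\mathcal C_R$, some $\tau\in\mathbb F_p^D$ has $\kappa_j\cdot\tau\in\mathcal C_j$ for all $j$.

Choose $\alpha,\beta\in\mathbb Z^D$ so that the polynomials $l_j(t)=\kappa_j\cdot(t\alpha+\beta)$ have degree one and distinct roots. Pairwise independence makes this possible, and both properties persist modulo large $p$. Expand the indicators of the conditions $l_j(t)\in\mathcal C_j$ in powers of a character $\chi$ of order $\nu$. Each nonconstant term is a multiple of $\chi(\prod_jl_j(t)^{d_j})$, with $0\le d_j<\nu$ not all zero. By Weil's bound, the number of suitable $t$ is $p/\nu^R+O(R\sqrt p)$, which is positive. This proves the claim.

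Distribute the $\nu$ cosets among the indices $j$, giving $H/h_j$ cosets to index $j$. For each $j$, list the $H$ pairs consisting of one of its cosets and a residue modulo $h_j$ as

$$(\mathcal C_{ij},r_{ij}),\qquad i=1,\dots,H.$$

By the claim, choose $\tau_i$ with $\kappa_j\cdot\tau_i\in\mathcal C_{ij}$ for all $j$.

Fix an odd function $\operatorname{sg}:\mathbb F_p^*\to\{\pm1\}$. Let $\mathcal B$ be the set of pairs $b=(i,\zeta)$ with $1\le i\le H$, $\zeta\in\mathcal C$ and $\operatorname{sg}(\zeta)=1$. Thus $|\mathcal B|=H(p-1)/(2\nu)$. Put $\tau_b=\zeta\tau_i$, and choose $\omega_{bj}\in\mathbb Z^D$ with

$$\kappa_j\cdot\omega_{bj}\equiv\operatorname{sg}(\kappa_j\cdot\tau_b)\,r_{ij}\pmod{h_j}.$$

For a pair $(b,\kappa)$ with $\kappa=\pm\kappa_j$, call $\kappa\cdot\tau_b\in\mathbb F_p^*$ its *frequency* and $\kappa\cdot\omega_{bj}\bmod h_j$ its *residue*. The residue equals $\operatorname{sg}(\kappa\cdot\tau_b)r_{ij}$. These labels have two properties.

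(i) For fixed $b$, the $2R$ frequencies are distinct and nonzero.

(ii) Two different pairs with the same frequency have the same index $j$ and different residues.

Property (i) holds because different indices use different cosets and $p$ is odd. For (ii), the frequency determines $j$ and $\mathcal C_{ij}$. The residue then determines $r_{ij}$, and hence $i$. Finally, the frequency $\pm\zeta\,\kappa_j\cdot\tau_i$ determines the sign and $\zeta$.

*Step 4: the matrix.* The nodes are the triples

$$(b,x,z)\in\mathcal B\times\prod_j\mathbb Z_{h_j}\times\mathbb F_p .$$

There are $N_p=H^2p(p-1)/(2\nu)$ of them. Define the torus-valued functions

$$u_b(x,z)=\frac{z\tau_b}{p}+\sum_j\frac{x_j\omega_{bj}}{h_j},$$

and set

$$Q_{(b,x,z),(b',x',z')}=F\Big(u_{b'}(x,z)+u_b(x',z')+\sum_j\frac{x_jx_j'}{h_j}\,a_j\Big). \tag{4}$$

The matrix $Q$ is symmetric and has entries in $[0,1]$. By (2), $Q-qJ$ is a sum of matrices $Q^{b,b',\kappa}$, one for each block $(b,b')$ and each harmonic $\kappa=\pm\kappa_j$.

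On its block, and up to diagonal unitary factors on both sides, $Q^{b,b',\kappa}$ equals

$$c_j\;J_p\otimes J_{h_j}\otimes\bigotimes_{i\ne j}\Big[e\big((\kappa\cdot a_i)\,x_ix_i'/h_i\big)\Big]_{x_i,x_i'},$$

where a subscript on $J$ gives its order. Each factor in the last product is $\sqrt{h_i}$ times a unitary matrix, by Step 2. Therefore

$$\|Q^{b,b',\kappa}\|^2=c_j^2h_jHp^2 .$$

Every column of $Q^{b,b',\kappa}$ is supported on block $b$, where it has the form

$$e\big((\kappa\cdot\tau_{b'})z/p\big)\;e\big((\kappa\cdot\omega_{b'j})x_j/h_j\big)\times\big(\text{a function of }(x_i)_{i\ne j}\big).$$

Consequently, distinct summands have orthogonal column spaces. If their indices $b$ differ, the supports are disjoint. If the frequencies of their pairs $(b',\kappa)$ differ, sum over $z$. In the remaining case, use (ii) and sum over $x_j$. The transpose of $Q^{b,b',\kappa}$ is $Q^{b',b,\kappa}$, so the row spaces are also mutually orthogonal.

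The norm of the sum is thus the largest norm of a summand. By (2) and (3),

$$\frac{\|Q-qJ\|^2}{N_p}\le\frac{(1+\varepsilon)THp^2}{N_p}=(1+\varepsilon)\frac p{p-1}\sum_j\frac{2T}{h_j}\le(1+\varepsilon)\frac p{p-1}\,q(1-q). \tag{5}$$

Now average (4) over $z'$ and use (i). In every row, the entries have mean $q$ and variance $2\sum_jc_j^2$. Hence

$$(Q-qJ)\mathbf 1=0,\qquad \sum_vQ_{uv}(1-Q_{uv})=v_DN_p\le\varepsilon N_p\quad\text{for all }u. \tag{6}$$

*Step 5: rounding.* Link each pair $u<v$ independently with probability $Q_{uv}$, and let $A$ be the adjacency matrix. The strictly upper triangular part $U$ of $A-Q$ satisfies

$$\mathbb EU_{uv}^4\le\mathbb EU_{uv}^2\le Q_{uv}(1-Q_{uv}).$$

By (6) and Latała's inequality, some outcome has

$$\|A-Q\|\le6C_0\,\varepsilon^{1/4}\sqrt{N_p}+1 .$$

For every large $N$ there is an admissible prime $p$ with $N\le N_p\le(1+\varepsilon)N$. Delete any $N_p-N$ nodes. This does not increase $\|A-qJ\|$, and it increases $\|(A-qJ)\mathbf 1\|$ by at most $\|A-qJ\|\sqrt{\varepsilon N}$. By (5) and (6), the resulting graph satisfies

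$$\|A-qJ\|\le\big(\sqrt{q(1-q)}+O(\varepsilon^{1/4})\big)\sqrt N,\qquad\|(A-qJ)\mathbf 1\|=O(\varepsilon^{1/4})N,$$

with absolute implied constants. Letting $\varepsilon$ tend to zero slowly with $N$ proves the theorem. ∎

### B. Proof of Theorem 2(a)

Let $\bar A$ be the adjacency matrix of the complement of the core, let $\Delta_v$ be the degrees in the complement, and put $Z=-P\bar AP$. The first two parts of the next lemma are weighted forms of the trace bound.

**Lemma 1.** *If $W$ is a weight matrix of the core with SLEM $s$, then*

*(a) $s\ge\sigma_*(N,\Delta_v)$ for every node $v$;*

*(b) $s\operatorname{tr}|Z|\ge\Delta$.*

*(c) Conversely, let $M$ be symmetric, with $M\mathbf 1=\mu\mathbf 1$, $\mu<N$, and $M_{uv}=1$ at every unlinked pair. Then $(J-M)/(N-\mu)$ is a weight matrix with SLEM at most $\|M\|/(N-\mu)$.*

*Proof.* Column $v$ of $W$ has sum one and at most $N-\Delta_v$ nonzero entries. Thus

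$$\frac1{N-\Delta_v}-\frac1N\le\|(W-J/N)e_v\|^2\le s^2\|Pe_v\|^2=s^2\,\frac{N-1}N,$$

which gives (a). For (b), note that

$$\operatorname{tr}\big(Z(W-J/N)\big)=-\operatorname{tr}\big(\bar A(W-J/N)\big)=\Delta .$$

The matrix in (c) has the required zeros and row sums, and it acts as $-M/(N-\mu)$ on $\mathbf 1^\perp$. ∎

Some node has $\Delta_v\ge\Delta$, so Lemma 1(a) gives the lower bound in Theorem 2(a).

For the upper bound, fix $q\in(0,1)$. We first construct, for every large $K$, a symmetric $K\times K$ matrix $M_K$ with

$$M_K\mathbf 1=0,\qquad \|M_K\|\le(1+o(1))\sqrt{\frac{qK}{1-q}}, \tag{7}$$

whose entries are at most one and which has $(q-o(1))K^2$ off-diagonal entries equal to one.

Take the graph of Theorem 1 on $K-t$ nodes, and put $M'=(A-qJ)/(1-q)$ and $r=M'\mathbf 1$. There is a bound $\|r\|\le\rho(K)=o(K)$ valid for all $t\le K/2$. Choose $t=\lceil\sqrt{K(\rho(K)+1)}\rceil$. Then $\sqrt K\le t=o(K)$ and $\|r\|=o(t)$. Set

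$$M_K=\begin{bmatrix}M'&-r\mathbf 1^T/t\\-\mathbf 1r^T/t&(\mathbf 1^Tr)J_t/t^2\end{bmatrix}.$$

Its row sums vanish, and the added entries are $o(1)$. The added blocks have norms at most $\|r\|/\sqrt t$ and $\sqrt K\|r\|/t$, both of which are $o(\sqrt K)$. So $M_K$ has the stated properties.

It suffices to treat subsequences along which $\Delta/N\to q_0\in[0,1)$. In both cases below we apply Lemma 1(c) with $\mu=0$. The resulting weights are nonnegative.

If $q_0>0$, take $q\in(q_0,1)$ and $M=M_N$. For large $N$, at least $N\Delta$ off-diagonal entries equal one, so $N\Delta/2$ pairs can be left unlinked. The *SLEM* is at most $(1+o(1))\sqrt{q/((1-q)N)}$. Let $q\downarrow q_0$.

If $q_0=0$, take $K=\lceil(1+q)\Delta/q\rceil$, so that $K\to\infty$ and $K=o(N)$. Let $M$ be the direct sum of $\lfloor N/K\rfloor$ copies of $M_K$ and a zero block. It has $(1-o(1))qKN\ge N\Delta$ off-diagonal entries equal to one. The *SLEM* is at most

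$$(1+o(1))\sqrt{\frac{1+q}{1-q}}\;\frac{\sqrt\Delta}N .$$

Let $q\downarrow0$. ∎

### C. Proof of Theorem 2(b) and Corollary 1

Given $\sigma\in[0,1)$, write $c=\cos\theta=\Phi(\sigma)$, so that $0<\theta\le\theta_0$. Put

$$\ell=\tfrac L2\sin\theta\tan(m\theta)=\frac{c-\sigma}2\le\frac12 .$$

For depths $i=1,\dots,m$ define

$$f_i=\frac{\cos\frac\theta2\,\cos\big((m-i+\frac12)\theta\big)}{\cos(m\theta)},\qquad g_i=\frac{\sin\frac\theta2\,\sin\big((m-i+\frac12)\theta\big)}{\cos(m\theta)} .$$

These numbers are positive, and $f_i\le1/\cos(m\theta_0)$. The addition formulas and the identity $\sum_{j=1}^m\cos((2j-1)\theta)=\sin(2m\theta)/(2\sin\theta)$ give

$$f_1-g_1=1,\qquad f_{i+1}-f_i=g_i+g_{i+1},\qquad L\sum_i\big[(1-c)f_i^2-(1+c)g_i^2\big]=\ell. \tag{8}$$

**Lemma 2.** *If a core has a weight matrix with SLEM at most $\sigma<1$, then its hybrid network has one with SLEM at most $\Phi(\sigma)$.*

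*Proof.* Keep the weights on the core links. Give the first link of each path the weight $\ell/(L(f_1-\frac12))$, and give the other path links the weight $\frac12$.

Let $B$ be the weighted Laplacian of one star, and let $E$ be the coordinate projection onto its center. Diagonalizing the core splits $I-W$ into blocks $B+\mu E$. One block has $\mu=0$, and the others have $\mu\in[1-\sigma,1+\sigma]$.

Put $f_0=g_0=\frac12$. Let $f$ and $\tilde g$ take the values $f_i$ and $(-1)^ig_i$ at depth $i$. Substitution gives

$$\big(B+(1-\sigma)E\big)f=(1-c)f,\qquad\big(B+(1+\sigma)E\big)\tilde g=(1+c)\tilde g .$$

At the center these equations say $c-2\ell=\sigma$. Along the paths they are the three-term recurrences for cosine and sine.

The star is a tree with positive weights, $f$ is positive, and $\tilde g$ alternates in sign. By the Perron–Frobenius theorem, $1-c$ is the least eigenvalue of the first matrix and $1+c$ is the greatest eigenvalue of the second. Every block with $\mu\neq0$ therefore has its spectrum in $[1-c,1+c]$. By rank-one interlacing, the same holds for $B$ apart from its simple eigenvalue zero. ∎

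**Lemma 3.** *Let $X,Y\succeq0$ be $N\times N$ matrices with positive diagonals and $X\mathbf 1=0$. Suppose that $Z=X-Y$ satisfies $Z_{uu}+Z_{vv}=2Z_{uv}$ on every core link. Put*

$$\delta=\sum_v\frac{Z_{vv}^2}{X_{vv}+Y_{vv}},\qquad\Lambda=\frac12+\frac{mL}{\cos^2(m\theta_0)},\qquad\sigma=\frac{\operatorname{tr}Z-\Lambda\delta}{\operatorname{tr}(X+Y)} .$$

*If $\sigma\ge0$, every weight matrix of the hybrid network has SLEM at least $\Phi(\sigma)$. If $X$ and $Y$ have constant diagonals, $\Lambda$ may be replaced by $\frac12$.*

*Proof.* Write $X$ and $Y$ as Gram matrices of vectors $\xi_v$ and $\eta_v$, with lengths $x_v$ and $y_v$. Then $\sum_v\xi_v=0$ and $\sum_v(x_v-y_v)^2\le\delta$. To a node at depth $i$ in the star of $v$, assign

$$\xi=(x_v+y_v)f_i\,\frac{\xi_v}{x_v},\qquad\eta=(-1)^i(x_v+y_v)g_i\,\frac{\eta_v}{y_v}.$$

By the hypothesis and (8), every link has the same length under $\xi$ as under $\eta$. So the quadratic form of $I-W$ takes the same value on both assignments, whatever the signs of the weights.

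Let $a=\sum\|\xi-\bar\xi\|^2$ and $b=\sum\|\eta\|^2$, where the sums and the mean $\bar\xi$ are over all $N(mL+1)$ nodes. If $s$ is the *SLEM*, it follows that

$$(1-s)a\le(1+s)b. \tag{9}$$

The sum of all the vectors $\xi$ is $L(\sum_if_i)\sum_v(y_v-x_v)\xi_v/x_v$. By the Cauchy–Schwarz inequality,

$$N(mL+1)\|\bar\xi\|^2\le\frac{mL\,\delta}{\cos^2(m\theta_0)} .$$

If the diagonals are constant, then $\bar\xi=0$.

By (8), the star of $v$ contributes to $(1-c)\sum\|\xi\|^2-(1+c)\sum\|\eta\|^2$ the amount

$$(1-c)x_v^2-(1+c)y_v^2+\ell(x_v+y_v)^2=Z_{vv}-\sigma(x_v^2+y_v^2)-\ell(x_v-y_v)^2 .$$

Summing over $v$ and accounting for the mean gives

$$(1-c)a-(1+c)b\ge\operatorname{tr}Z-\sigma\operatorname{tr}(X+Y)-\Lambda\delta=0 .$$

Since $b>0$, comparison with (9) yields $s\ge c$. ∎

*Proof of Theorem 2(b).* Lemma 2 and part (a) give the upper bound $\Phi((1+o(1))\sigma_*)$.

For the lower bound, take any core and $Z=-P\bar AP$. Then

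$$Z_{uv}=-\bar A_{uv}+\frac{\Delta_u+\Delta_v-\Delta}N .$$

So the link condition of Lemma 3 holds, $\operatorname{tr}Z=\Delta$, and $\sum_vZ_{vv}^2\le4\sum_v\Delta_v^2/N^2\le4\Delta$. Also

$$\operatorname{tr}|Z|\le\sqrt{N-1}\,\Big\|\bar A-\frac\Delta NJ\Big\|_F=\sqrt{(N-1)\Delta(N-\Delta)}=\frac\Delta{\sigma_*}.$$

Take $X=Z_++\Delta^{1/4}P$ and $Y=Z_-+\Delta^{1/4}P$. Then $\delta\le4\Delta^{3/4}=o(\Delta)$. Since $\Delta/\sigma_*$ has order $N\sqrt\Delta$, we have $\operatorname{tr}(X+Y)\le(1+o(1))\Delta/\sigma_*$. Lemma 3 gives the lower bound $\Phi((1-o(1))\sigma_*)$.

Finally $\sigma_*\to0$, and expanding $\Phi$ at zero completes the proof. ∎

*Proof of Corollary 1.* Put $\sigma_n=1/(2n-1)$. For the multipartite core, $Z=-P\bar AP$ has the eigenvalue $1$ with multiplicity $n(k-1)$, and the eigenvalue $-(k-1)$ with multiplicity $n-1$. Lemma 1(b) shows that its *SLEM* is at least $\sigma_n$. Lemma 1(c), with $M=I_n\otimes(J_k-\frac k2I_k)$, attains this value.

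The matrices $Z_\pm$ have constant positive diagonals by symmetry. Lemmas 2 and 3, with $X=Z_+$ and $Y=Z_-$, show that the optimal *SLEM* of the SMHK network satisfies

$$\Phi\big(\sigma_n-\tfrac12\sigma_n^2\big)\le s_{\rm SMHK}\le\Phi(\sigma_n). \tag{10}$$

This gives $s_{\rm SMHK}=s_0+\Theta(1/n)$.

Part (a) is Theorem 2(b) with $\Delta=k-1$.

For (b), let $\Delta_0=Nk/(4n+k)$. Then $\Delta_0\to\infty$, the ratio $\Delta_0/N$ is bounded away from one, and $\sigma_*(N,\Delta_0)\sim1/(2n)$. By (10), $s_{\rm SMHK}=s_0+(\gamma+o(1))/(2n)$. For each small fixed $\varepsilon>0$, Theorem 2(b) shows that deficiency $\lfloor(1-\varepsilon)\Delta_0\rfloor$ is eventually achievable, while deficiency at least $\lceil(1+\varepsilon)\Delta_0\rceil$ is not. ∎

### D. Proof of Theorem 3

The value $\sigma_n=1/(2n-1)$ was established above.

*(a)* For $k=2$, some node has $\Delta_v\ge1$, and Lemma 1(a) gives $s\ge1/(N-1)=\sigma_n$.

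Let $k=3$. If some node has $\Delta_v\ge3$, then

$$s^2\ge\frac3{(N-1)(N-3)}>\frac9{(2N-3)^2}=\sigma_n^2 .$$

Otherwise the complement is $2$-regular, so $\operatorname{tr}\bar A^2=2N$ and $\operatorname{tr}\bar A^4\ge6N$. For $0\le t\le2$,

$$8-18t+11t^2-t^4=(t-1)^2(2-t)(t+4)\ge0 .$$

Summing over the moduli of the eigenvalues gives $\operatorname{tr}|\bar A|\le4N/3$. This is the degree-two case of the energy bound of van Dam, Haemers and Koolen [16]. Since $\operatorname{tr}|Z|=\operatorname{tr}|\bar A|-2$, Lemma 1(b) gives $s\ge3/(2N-3)=\sigma_n$.

*(b)* It suffices to find $\lambda<k/2$ and, for all large $n$, a symmetric matrix $M$ with $M\mathbf 1=\lambda\mathbf 1$ and $\|M\|=\lambda$ that has at least $(k-1)N$ off-diagonal entries equal to one. Indeed, Lemma 1(c) then gives a core with *SLEM* at most $\lambda/(nk-\lambda)$. This is less than $\sigma_n-\frac12\sigma_n^2$ for large $n$, so Lemma 2 and (10) apply.

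We use incidence graphs of projective planes, which are the extremal graphs in [16]. Let $A$ be the adjacency matrix of the incidence graph of a plane of order $r$. Let $J'$ be the adjacency matrix of the complete bipartite graph on the same two sides. For $0<t<1$, the matrix $(A-tJ')/(1-t)$ has $r+1$ ones in each row. Its eigenvalues are

$$\pm\frac{r+1-t(r^2+r+1)}{1-t},\qquad\pm\frac{\sqrt r}{1-t}, \tag{11}$$

and the first one listed, with the plus sign, belongs to $\mathbf 1$. For $t=1/(r+\sqrt r+1)$, they all have modulus

$$\lambda_r=\sqrt r+\frac1{\sqrt r+1}.$$

For $k\ge5$, choose a prime power $r\ge k-1$ with $\lambda_r<k/2$. One may take $r=4$ for $k=5$ and $r=5$ for $k=6$. For $k\ge7$, take a power of two in $[k-1,2k-4]$ and use $\sqrt{2k-4}+\frac13<k/2$. Let $M$ be the direct sum of as many of these blocks as fit, followed by $\lambda_rI$. All but a bounded number of rows contain at least $k$ ones, which is enough for large $n$.

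For $k=4$, take $\lambda=15/8$ and use two kinds of block.

- With $r=2$ and $t=9/41$, (11) gives a block of order $14$ with eigenvalues $\pm15/8$ and $\pm41\sqrt2/32$.
- If $A$ is the adjacency matrix of the Petersen graph, then $\frac54(A+\frac12I-\frac15J)$ is a block of order $10$ with eigenvalues $\pm15/8$.

Both blocks have norm $15/8$, row sum $15/8$, and three off-diagonal ones in each row. Every even $N\ge48$ is a sum of tens and fourteens, so a direct sum gives $M$. ∎

## V. NUMERICAL RESULTS

The values in this section are evaluations of the formulas above.

Table I lists the limit of $N\cdot$*SLEM* as $n\to\infty$ for cores of deficiency $k-1$, without stars. The plane core is built from the blocks (11) with $r=k-2$, for $N$ divisible by $2(r^2+r+1)$. It has exactly as many links as the multipartite core.

**Table I.** Cores with equal numbers of nodes and links.

| $k$ | 4 | 5 | 6 | 10 | 18 | 66 |
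|---|---|---|---|---|---|---|
| Multipartite core, $k/2$ | 2 | 2.5 | 3 | 5 | 9 | 33 |
| Plane core, $\lambda_{k-2}$ | 1.828 | 2.098 | 2.333 | 3.090 | 4.200 | 8.111 |
| Lower bound, $\sqrt{k-1}$ | 1.732 | 2 | 2.236 | 3 | 4.123 | 8.062 |

For stars with $m=1$, equation (1) gives $s_0=\sqrt{L/(L+1)}$ and $\gamma=1/(2L+2)$. Take $L=1$ and $n=2$. By (10), the SMHK network has *SLEM* above $0.779$ for every $k$. With the same number of core links, the optimum is

$$\frac1{\sqrt2}+\frac{1+o(1)}{4\sqrt{2k}},$$

which tends to $1/\sqrt2\approx0.707$.

## VI. CONCLUSION

The trace bound gives the asymptotically exact speed limit for dense cores whose deficiency tends to infinity. For fixed stars, it also determines the leading term of the loss relative to a complete core. The insensitivity to $k$ found in [2] is therefore a property of the multipartite wiring. With the same number of links, the loss can be made to decay as $k^{-1/2}$, and no faster.

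The construction in Theorem 1 is asymptotic and may need very large networks. It remains open to obtain a useful error term, and to determine how sparse a core can be while the formula of Theorem 2 still holds.
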